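# A SHORT PROOF OF FROST'S THEOREM ON THE CONSTRAINED LMS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The subject of this paper is the Constrained LMS algorithm, which adapts a weight vector under linear equality constraints. For independent, identically distributed data and a gain below an explicit bound, Frost's theorem gives convergence in the mean and its time constants. For Gaussian data it also bounds the steady-state misadjustment on both sides. A short, self-contained proof is given here. Once suitably scaled, the mean-square error of each mode is updated by averaging it with the current cost. One inequality for the largest deviation then yields stability and the steady state together.

The lower misadjustment bound is proved when the projected input has zero mean, and an example shows that it can fail otherwise. All other conclusions are proved for arbitrary means.

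## I. INTRODUCTION

This paper reproves the principal result of Part I of the report [1], Frost's Theorem 2. The hard part of that theorem is the pair of misadjustment bounds. Frost obtains them by modifying a calculation of Moschner [2], which the report does not reproduce.

Later work made the analysis exact. Horowitz and Senne [3] and Feuer and Weinstein [4] treated the unconstrained algorithm with zero-mean Gaussian data by locating the roots of a characteristic equation. Foley and Boland [5] replaced that step by a theorem of Gantmacher. The constrained misadjustment was computed by Godara and Cantoni [6] for arrays, and by Arablouei, Doğançay and Werner [7] using a Kronecker-product matrix of order $n^2$. Meterez et al. [8] emphasize that only the diagonal second moments need to be followed.

The simplest earlier proof known to me is that of Valeyre [9], for the unconstrained problem. He writes the diagonal moments as a linear system whose matrix $A$ is diagonal plus rank one. Three steps follow:

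1. $A$ is shown to be positive definite.
2. Positivity of $I-A$ is decided by a congruence and the spectrum of a rank-one matrix.
3. The stationary equations are solved.

For divergence he uses the Perron–Frobenius theorem.

The proof below starts from the same classical moment recursion, but replaces these three steps by the single inequality (4.7). No transition matrix for the moments is formed, so there is no spectrum to locate and no linear system to invert. Divergence follows by looking at a minimum instead of a maximum. This simplification is the contribution; the exact misadjustment and stability condition in Corollary 2.1 are known.

Three borrowed ideas should be named. Passing to coordinates in the constraint subspace underlies the work of Griffiths and Jim [10]. Weighted maximum norms are a standard tool for iterative methods [11]. Feedback from past costs to the present cost also appears in the Volterra equation of Paquette et al. [12].

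Section II solves the optimization problem, Section III states the theorem, and Section IV proves it. Appendix A treats nonzero means. Appendix B, which is independent of the rest, covers the two general convergence theorems of Part II of [1].

## II. THE CONSTRAINED LEAST-SQUARES PROBLEM

### A. Notation

The scalar $d$ and the $n$-vector $X$ are random, with finite second moments. Put $R=E[XX^T]$ and $p=E[Xd]$, and assume $R$ positive definite. The cost of a weight vector $W$ is $E[e^2]$, where $e=d-W^TX$.

Let $C$ be an $n\times m$ matrix of rank $m<n$, and let $f$ be an $m$-vector. Call $W$ *feasible* if $C^TW=f$. Define
$$P=I-C(C^TC)^{-1}C^T,\qquad F=C(C^TC)^{-1}f .$$
The matrix $P$ is the orthogonal projection onto $\Sigma=\ker C^T$.

The symmetric matrix $PRP$ vanishes on $\Sigma^\perp$ and is positive definite on $\Sigma$. Choose an orthonormal basis $q_1,\dots,q_{n-m}$ of $\Sigma$ consisting of its eigenvectors, with eigenvalues $\sigma_i>0$. Write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme $\sigma_i$, and put
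$$T=\operatorname{Tr}(PRP)=\sum_i\sigma_i,\qquad z_i=q_i^TX .$$

### B. The Optimal Solution

**Theorem 1.** (The Constrained Optimum) The unique feasible vector of least cost is
$$W_*=R^{-1}p+R^{-1}C(C^TR^{-1}C)^{-1}(f-C^TR^{-1}p).$$
Let $J_*$ be its cost. For any fixed feasible vector $W=W_*+\sum_i v_iq_i$,
$$E[z_i^2]=\sigma_i,\qquad E[ez_i]=-\sigma_iv_i,\qquad E[e^2]=J_*+\sum_j\sigma_jv_j^2. \tag{2.1}$$

**Proof of Theorem 1.** The inverses exist because $R$ is positive definite and $C$ is injective. By inspection, $W_*$ is feasible and $p-RW_*$ lies in the range of $C$. With $e_*=d-W_*^TX$, this gives
$$E[e_*z_i]=q_i^T(p-RW_*)=0,\qquad E[z_iz_j]=q_i^TRq_j=\sigma_i\delta_{ij}.$$
So $e=e_*-\sum_jv_jz_j$ is a sum of orthogonal terms, and (2.1) follows. The last identity in (2.1) shows that $W_*$ is the unique minimizer. ∎

## III. THE ALGORITHM AND THE THEOREM

Let $(d(k),X(k))$, $k\ge0$, be independent copies of $(d,X)$. From a fixed feasible $W(0)$, the Constrained LMS algorithm computes
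$$W(k+1)=P[W(k)+\mu e(k)X(k)]+F,\qquad e(k)=d(k)-W(k)^TX(k). \tag{3.1}$$
Its cost at time $k$ is $J_k=E[e(k)^2]$. When $J_*>0$, the steady-state misadjustment is
$$M(\mu)=\lim_{k\to\infty}\frac{J_k-J_*}{J_*}.$$

**Theorem 2.** (Performance of Constrained LMS; Frost) Suppose that
$$0<\mu<\frac1{\sigma_{\max}+T/2}. \tag{3.2}$$

i) $E\,W(k)\to W_*$. Along $q_i$ the difference decays with time constant
$$\tau_i=\frac{-1}{\ln(1-\mu\sigma_i)},$$
which is asymptotic to $1/(\mu\sigma_i)$ for small $\mu$.

ii) If in addition $(d,X)$ is jointly Gaussian, $E[PX]=0$ and $J_*>0$, then $M(\mu)$ exists and
$$\frac{\mu T}{2-\mu(T+2\sigma_{\min})}\le M(\mu)\le\frac{\mu T}{2-\mu(T+2\sigma_{\max})}. \tag{3.3}$$

**Remark.** Frost's statement says "jointly Gaussian" and is silent about means. The condition $E[PX]=0$ covers the customary zero-mean reading. It also covers his model $X=CB+N$, where $N$ has zero mean and $B$ need not. Appendix A shows that without this condition the limit still exists and the upper bound still holds, but the lower bound can be false.

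## IV. PERFORMANCE: PROOF OF THEOREM 2

### A. Convergence of the Mean

A feasible $W$ satisfies $PW+F=W$. Hence (3.1) adds $\mu e(k)PX(k)\in\Sigma$ to $W(k)$, and every iterate is feasible. In the coordinates of Theorem 1,
$$v_i(k+1)=v_i(k)+\mu\,e(k)z_i(k). \tag{4.1}$$
The $k$th data pair is independent of $W(k)$, so (2.1) applies conditionally on $W(k)$. Therefore
$$E\,v_i(k)=(1-\mu\sigma_i)^kv_i(0).$$
By (3.2), $0<\mu\sigma_i<1$, and part i) follows.

### B. The Steady State

Hold $W(k)$ fixed and drop the time index. By (2.1), the variable $h=e+v_iz_i$ satisfies $E[hz_i]=0$ and $E[h^2]=E[e^2]-\sigma_iv_i^2$. Since $h$ and $z_i$ are jointly Gaussian and $Ez_i=0$, they are independent. Using $Ez_i^3=0$ and $Ez_i^4=3\sigma_i^2$,
$$E[e^2z_i^2]=\sigma_iE[h^2]+3\sigma_i^2v_i^2=\sigma_iE[e^2]+2\sigma_i^2v_i^2. \tag{4.2}$$
Now square (4.1), apply (2.1) and (4.2), and average over $W(k)$:
$$E\,v_i(k+1)^2=(1-\gamma_i)\,E\,v_i(k)^2+\mu^2\sigma_iJ_k,\qquad \gamma_i=2\mu\sigma_i(1-\mu\sigma_i). \tag{4.3}$$
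Here $0<\gamma_i\le\frac12$, and all these moments are finite by induction.

Scale each mode so that the two coefficients in (4.3) add up to one. That is, put
$$s_i=\frac{\mu\sigma_i}{2(1-\mu\sigma_i)},\qquad u_i(k)=\frac{\sigma_i}{s_i}\,E\,v_i(k)^2 .$$
Since $\gamma_is_i=\mu^2\sigma_i^2$, equations (4.3) and (2.1) become
$$u_i(k+1)=(1-\gamma_i)u_i(k)+\gamma_iJ_k,\qquad J_k=J_*+\sum_is_iu_i(k). \tag{4.4}$$
The total weight $S=\sum_is_i$ satisfies
$$\frac{\mu T}{2(1-\mu\sigma_{\min})}\le S\le\frac{\mu T}{2(1-\mu\sigma_{\max})}<1, \tag{4.5}$$
where the last inequality restates (3.2).

Every $u_i$ is averaged with the same number, so all should approach one value $J_\infty$ with $J_\infty=J_*+SJ_\infty$. To prove this, define
$$J_\infty=\frac{J_*}{1-S},\qquad D_k=\max_i|u_i(k)-J_\infty| .$$
The second equation of (4.4) gives
$$|J_k-J_\infty|=\Big|\sum_is_i\,[u_i(k)-J_\infty]\Big|\le SD_k. \tag{4.6}$$
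The first equation then gives
$$D_{k+1}\le\max_i\,[(1-\gamma_i)+\gamma_iS]\,D_k=\theta D_k,\qquad \theta=1-(1-S)\min_i\gamma_i<1. \tag{4.7}$$
Hence $J_k\to J_\infty$ and $M(\mu)=S/(1-S)$. This expression increases with $S$, and substituting the two bounds of (4.5) gives (3.3). Theorem 2 is proved. ∎

### C. The Exact Range of Gains

**Corollary 2.1.** (Exact Misadjustment; compare [3], [4], [6], [9]) Let $(d,X)$ be jointly Gaussian with $E[PX]=0$ and $J_*>0$, and let $\mu>0$ be arbitrary. If $\mu\sigma_{\max}<1$ and $S<1$, then $J_k$ converges geometrically and $M(\mu)=S/(1-S)$. In every other case $J_k\to\infty$.

**Proof of Corollary 2.1.** Only $\mu\sigma_{\max}<1$ and $S<1$ were needed for (4.6) and (4.7), and (4.3) holds for every $\mu$.

If $\mu\sigma_i\ge1$ for some $i$, then $\gamma_i\le0$. By (4.3), $E\,v_i(k)^2$ gains at least $\mu^2\sigma_iJ_*$ at each step.

If $\mu\sigma_{\max}<1$ but $S\ge1$, put $\ell_k=\min_iu_i(k)\ge0$. Then (4.4) gives $J_k\ge J_*+\ell_k$, and hence $\ell_{k+1}\ge\ell_k+J_*\min_i\gamma_i$.

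In both cases $J_k\to\infty$. ∎

## V. SUMMARY

Frost's theorem has been derived from an orthogonal expansion of the error, the moments of one Gaussian variable, and the triangle inequality. For independent Gaussian data with centered projected input, the scaled modes are repeatedly averaged with the cost and feed back into it with total weight $S$. Frost's gain condition ensures $S<1$. His two bounds result from replacing each denominator in $S$ by its largest or smallest value.

## APPENDIX A. GAUSSIAN DATA WITH ARBITRARY MEANS

**Proposition A.1.** Assume (3.2), and let $(d,X)$ be jointly Gaussian with any means and with $J_*>0$. Then $M(\mu)$ exists and satisfies the upper bound in (3.3). The lower bound can fail.

**Proof of Proposition A.1.** For any jointly Gaussian $e$ and $z$, expansion about the means gives
$$E[e^2z^2]=E[e^2]E[z^2]+2(E[ez])^2-2(Ee)^2(Ez)^2 .$$
So (4.2), (4.3) and the first equation of (4.4) hold with $\le$. Repeat (4.6) and (4.7) with positive parts in place of absolute values. The result is
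$$J_k\le J_\infty+K\theta^k \tag{A.1}$$
for some constant $K$. This argument also allows $J_*=0$, and a square-integrable feasible starting vector independent of the subsequent data.

It remains to show that the limit exists. This is done by the standard device of coupling two runs (see, for example, [13]). Start a second run $\widetilde W$ at time 1 from $W(0)$, and feed it the same data as $W$ from then on. Then $\widetilde W(k+1)$ has the law of $W(k)$.

The difference $W-\widetilde W$ obeys (3.1) with $d=0$ and $f=0$, a problem for which $J_\infty=0$. Write $\|V\|_R=(E[V^TRV])^{1/2}$, so that $\|W(k)-W_*\|_R^2=J_k-J_*$. The triangle inequality and (A.1) give
$$\left|\sqrt{J_{k+1}-J_*}-\sqrt{J_k-J_*}\right|\le\|W(k+1)-\widetilde W(k+1)\|_R\le K'\theta^{k/2}.$$
The right side is summable, so $J_k$ converges. Now (A.1) and (4.5) give the upper bound.

For a counterexample to the lower bound, take $n=2$, $C=(0,1)^T$ and $f=0$. Let $d,x_1,x_2$ be independent, with $d,x_2\sim N(0,1)$ and $x_1\sim N(a,1-a^2)$, where $0<a<1$. Then $R=I$, $W_*=0$ and $J_*=T=\sigma_1=1$.

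The free weight is updated by $v\mapsto(1-\mu x_1^2)v+\mu\,d\,x_1$, and $Ex_1^4=3-2a^4$. Thus
$$E\,v(k+1)^2=[1-2\mu+(3-2a^4)\mu^2]\,E\,v(k)^2+\mu^2 .$$
For $0<\mu<2/3$ it follows that
$$M(\mu)=\frac{\mu}{2-(3-2a^4)\mu}<\frac{\mu}{2-3\mu},$$
and the right side is the lower bound in (3.3). ∎

## APPENDIX B. NONSTATIONARY ENVIRONMENTS

Averaging also yields Brown's Theorems 4.1 and 4.2 in Part II of [1]. No novelty is claimed in this appendix. The one-step estimates are Brown's, and adding a tail sum to obtain a supermartingale is a standard device; see Robbins and Siegmund [14].

**Lemma B.1.** Suppose that for large $k$ one has $x_{k+1}\le(1-g_k)x_k+g_ky_k$ with $0\le g_k\le1$, and that $\sum g_k=\infty$. Then $\limsup x_k\le\limsup y_k$.

**Proof of Lemma B.1.** If $c>\limsup y_k$, then eventually $(x_{k+1}-c)^+\le e^{-g_k}(x_k-c)^+$. Hence $(x_k-c)^+\to0$. ∎

Let the optimum and its estimate evolve by
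$$W^*_{k+1}=\Phi_k(W_k^*)+U_k,\qquad W_{k+1}=\Phi_k(W_k-\mu_kZ_k).$$
Here $\mu_k\ge0$, the map $\Phi_k$ has Lipschitz constant $L_k$, and $\rho_k^2=E\|U_k\|^2<\infty$. Put $V_k=W_k-W_k^*$ and $b_k^2=E\|V_k\|^2$, and assume $b_0<\infty$.

Let $\mathcal G_k$ be a $\sigma$-field with respect to which $W_k$ and $W_k^*$ are measurable. Assume
$$E[Z_k\mid\mathcal G_k]=R_kV_k,\qquad E[\|Z_k-R_kV_k\|^2\mid\mathcal G_k]\le c_1^2+c_2^2\|V_k\|^2,$$
where $c_1,c_2\ge0$ and $R_k$ is symmetric with eigenvalues in $[\lambda,\Lambda]$, $\lambda>0$. Write
$$\alpha(\mu)=1-2\mu\lambda+\mu^2(\Lambda^2+c_2^2)\ge0 .$$

**Theorem B.2.** (Tracking and Convergence; Brown)

i) Let $\mu_k=\mu$ with $0<\mu<2\lambda/(\Lambda^2+c_2^2)$. If $L=\limsup L_k\le1$ and $\rho=\limsup\rho_k<\infty$, then
$$\limsup b_k\le\frac{\mu c_1L+\rho}{1-L\sqrt{\alpha(\mu)}} .$$

ii) Let $U_k$ have mean zero and be independent of $(\mathcal G_k,Z_k)$, and let $\sum(\mu_k^2+\rho_k^2)<\infty$. Suppose that $g_k=1-L_k^2(1-\mu_k\lambda)$ is eventually nonnegative and $\sum g_k=\infty$. Then $b_k\to0$. If the $\mathcal G_k$ increase, then also $V_k\to0$ with probability one.

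**Remark.** Brown writes his conditional expectations given $(W_k,W_k^*)$ only. His martingale argument needs them given the whole past, and the last hypothesis makes this explicit.

**Proof of Theorem B.2.** Write $V_{k+1}=Y_k-U_k$, where $Y_k=\Phi_k(W_k-\mu_kZ_k)-\Phi_k(W_k^*)$. Since $\|Y_k\|\le L_k\|V_k-\mu_kZ_k\|$, expanding the square gives
$$E[\|Y_k\|^2\mid\mathcal G_k]\le L_k^2\,[\alpha(\mu_k)\|V_k\|^2+\mu_k^2c_1^2]. \tag{B.1}$$

In case i), $\alpha(\mu)<1$, and the triangle inequality in mean square gives
$$b_{k+1}\le L_k\sqrt{\alpha(\mu)}\,b_k+\mu c_1L_k+\rho_k .$$
Apply Lemma B.1 with weights $1-L_k\sqrt{\alpha(\mu)}$.

In case ii), $\mu_k\to0$. So for large $k$ one has $\alpha(\mu_k)\le1-\mu_k\lambda$, $0\le g_k\le1$ and $L_k^2\le2$. Put
$$t_k=\sum_{j\ge k}(2c_1^2\mu_j^2+\rho_j^2),\qquad H_k=\|V_k\|^2+t_k .$$
The cross term $Y_k^TU_k$ has conditional mean zero, so for large $k$ (B.1) gives
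$$E[H_{k+1}\mid\mathcal G_k]\le(1-g_k)H_k+g_kt_k\le H_k .$$
Since $t_k\to0$, Lemma B.1 gives $EH_k\to0$.

If the $\mathcal G_k$ increase, $H_k$ is eventually a nonnegative supermartingale. Ville's inequality for such sequences states that $\Pr(\sup_{k\ge N}H_k\ge\varepsilon)\le EH_N/\varepsilon$. Letting $N\to\infty$ gives convergence with probability one. ∎
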